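# Oracle Properties of Model Choice for Sequential Regression Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential regression, or chained equations, imputation uses conditional models that are usually misspecified and need not belong to any joint distribution. Zhu and Raghunathan argued from examples and simulations that the fit of these models matters more than their compatibility. However, their measure of fit requires the missing values, and incompatible models have no likelihood by which to be compared. We prove that good fit is sufficient, and that a well fitting model can be found from the incomplete data. The data may be missing at random in any nonmonotone pattern, provided that each subject is fully observed with probability at least $\sigma$. No compatibility, smoothness or model for the missing data mechanism is assumed. First, a lack of fit computed from the completed data bounds the imputation error above and below. Second, given $K$ arbitrary imputation models, the best of which has misfit $\epsilon$, one can choose from $n$ records a model with squared Hellinger imputation error of order $\sigma^{-2}(\epsilon+n^{-1}\log K)$. Both terms are minimax optimal, including the power of $\sigma$. Third, an explicit simulation criterion attains such a bound in polynomial time, with a larger polynomial factor.

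**Key Words:** Chained equations; Hellinger distance; Incompatible conditionals; Missing at random; Model diagnostics; Model selection; Oracle inequality

## 1 Introduction

### 1.1 Background

Suppose that $p$ variables $Y=(Y_1,\ldots,Y_p)$ are recorded incompletely on $n$ subjects. Sequential regression imputation specifies a model $m_j(y_j\mid y_{[-j]})$ for each variable given the others. It repeatedly fits each model to the subjects with $Y_j$ observed, using the current imputations as predictors, and redraws the missing values of $Y_j$ (Van Buuren and Oudshoorn, 1999; Raghunathan et al., 2001). The models are chosen separately, so in general no joint distribution has them as its conditionals.

Existing theory mostly concerns models that are compatible or correct. Liu et al. (2014) studied the stationary distribution in these two cases, assuming that it exists. Zhu and Raghunathan (2015) studied the limiting iteration when each subject misses at most one variable. Zou and Näf (2026) gave conditions for convergence of the population algorithm with exact nonparametric conditionals. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) treated nonparametric estimation under nonmonotone missingness through the likelihood, which requires a joint model.

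For models that are neither compatible nor correct, Zhu and Raghunathan (2015) proposed a principle: the imputations should be nearly valid whenever each regression fits well. They supported it by simulation, measuring fit by the Kullback-Leibler divergence from the true conditional distributions before deletion. Two questions remain. Do diagnostics on the completed data certify the imputations? Can a well fitting sequence be recognized from a finite incomplete sample?

A bivariate example shows the difficulty. Let $Y_1,Y_2$ be independent random signs. Suppose that, completely at random, $1/5$ of the subjects are complete, $2/5$ miss $Y_1$ and $2/5$ miss $Y_2$. Compare the true model with one that imputes $Y_1=Y_2$ with probability $3/4$. After the second model has filled in the data, the variables agree for $2/3$ of the subjects with $Y_j$ observed. Its expected log-likelihood on those subjects is $\frac23\log\frac34+\frac13\log\frac14=-0.654$, against $-0.693$ for the true model. The wrong model wins because it supplied its own predictors.

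Using only complete cases fails for a different reason. Let $Y_1$ be missing with probability $1/4$, and let $Y_2$ instead be missing with probability $1/2$ when $Y_1=-1$. The data are missing at random, but $3/4$ of the complete cases have $Y_1=1$.

Diagnostics for imputations were developed by Abayomi, Gelman and Levy (2008) and Bondarenko and Raghunathan (2016). The work closest to ours is on ranking imputation methods. Näf et al. (2023) and Näf, Grzesiak and Scornet (2025) constructed scores that rank the true imputation distribution first in the population, under assumptions additional to missingness at random. Yang, Suen and Chen (2025) showed that criteria based on masking observed entries target a particular mechanism that is in general not missing at random. We know of no earlier finite sample guarantee for choosing among misspecified, incompatible imputation models under general missingness at random.

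Section 2 defines imputation error and misfit. Section 3 answers the first question. Section 4 answers the second and determines the minimax rate. Section 5 gives a computable criterion, and Section 6 discusses limitations. Proofs are in Appendix 1, and the examples used for the lower bound are in Appendix 2.

## 2 Measures of Fit for Regression Model Sequences

Let $f$ be the density of $Y$ with respect to a product of sigma-finite measures. Let $R$ be the set of missing variables. We write $R=0$ for a complete case and $\mathcal R$ for the collection of other possible patterns. For a joint density $q$, let $q_{[-r]}$ be the marginal density of the variables observed in pattern $r$, and let $q_r(y)=q(y_r\mid y_{[-r]})$. Any version of $q_r$ may be used where the marginal vanishes. Thus $q_{[-0]}=q$ and $q_0=1$.

Write $\pi_r(y)=\Pr(R=r\mid Y=y)$. We assume that, for every $y$,
$$
\pi_r(y)\text{ depends only on }y_{[-r]},\qquad \pi_0(y)\ge\sigma>0,\qquad \pi_r(y)\le w_r\quad(r\in\mathcal R). \tag{1}
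$$
The first condition is missingness at random (Rubin, 1976). The positive numbers $\sigma$ and $w_r$ are known, and $w_r=1$ is always allowed. We call a pair $(f,\pi)$ satisfying (1) a *population*. The data are $n$ independent records $(R,Y_{[-R]})$ with density $\nu_r=\pi_rf_{[-r]}$. Throughout, $H^2(g,h)=\int(\sqrt g-\sqrt h)^2$, and $C$ and $c$ denote positive absolute constants.

> **Definition 1 (Imputation Model):** An imputation model is any collection $m=(m_r)_{r\in\mathcal R}$ of conditional densities $m_r(y_r\mid y_{[-r]})$, with $m_0=1$. The completed data have density $\nu\otimes m=(\nu_rm_r)_r$ for $(Y,R)$, and $\nu\circ m=\sum_r\nu_rm_r$ for $Y$.

Under single variable missingness, $m$ is a sequence of $p$ regressions with given coefficients. No relation among the $m_r$ is required. For a joint density $q$, the symbols $\nu\otimes q$ and $\nu\circ q$ refer to its conditionals $q_r$. In particular, $\nu\otimes f$ is the true density of $(Y,R)$ and $\nu\circ f=f$.

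> **Definition 2 (Imputation Error):** $\mathrm{Err}(m)=H^2(\nu\otimes m,\nu\otimes f)=\sum_{r\in\mathcal R}E\{\pi_rH^2(f_r,m_r)\}$.

The error bounds $H^2(\nu\circ m,f)$, and hence controls the bias of the completed-data mean of every bounded function.

> **Definition 3 (Misfit):** $L_r(m)=E\,H^2(f_r,m_r)=H^2(f,f_{[-r]}m_r)$ and $L(m)=\sum_{r\in\mathcal R}w_rL_r(m)$.

Clearly $\mathrm{Err}(m)\le L(m)$. Also $L_r(m)$ is at most $\mathrm{KL}_r(m)=E\log(f_r/m_r)$, the measure used by Zhu and Raghunathan (2015).

**Example 1 (Two Conditional Exponential Models):** Following those authors, let $f(y_1,y_2)\propto\exp(-y_1y_2-ty_1-ty_2)$ on the positive quadrant, and impute each variable from the exponential distribution whose rate is the other variable. These two regressions have no joint distribution. Yet their misfit tends to zero with $t$, because the true rates are $Y_j+t$ and $Y_j/t\to\infty$ in probability.

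**Example 2 (Error Cannot Be the Benchmark):** Let $Y_1$ be fully observed and uniform on a very large set, and let $Y_2$ be binary. In one population $Y_2$ is a fair coin, missing with probability $1/3$. In another, each value of $Y_1$ is independently marked with probability $2/3$. At marked values $Y_2=0$ and is missing with probability $1/2$; elsewhere $Y_2=1$ and is observed. Imputing a coin has zero error in the first population, and imputing $0$ has zero error in the second. Averaged over the marks, the samples have the same distribution until a value of $Y_1$ repeats. Thus no rule can compete uniformly with the smallest *error* in a list. We compete with the smallest *misfit*.

## 3 Model Diagnostics

A diagnostic compares an imputation model with the data that it has completed. With $q=\nu\circ m$, define
$$
\Delta(m)=H^2(\nu\otimes m,\nu\otimes q)=\sum_{r\in\mathcal R}\int\nu_r\,H^2(m_r,q_r).
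$$
This depends only on $m$ and the distribution of the observed data.

**Theorem 1.** *For every population and every imputation model,*
$$
\Delta(m)/9\le \mathrm{Err}(m)\le120\,\sigma^{-2}\Delta(m).
$$

The proof is in Part 1 of Appendix 1. The equation $\nu\circ q=q$ is the self-consistency equation of Turnbull (1976), and the identification of $f$ is classical (Gill, van der Laan and Robins, 1997). Theorem 1 makes identification quantitative, with constants free of the dimension and of the number of patterns. In particular, $-\Delta$ is a strictly proper imputation score under (1) alone.

For single variable missingness the theorem can be stated in terms of ordinary regression diagnostics. The subjects with $Y_j$ observed have completed-data subdensity $g=q-\nu_jm_j$. Let $\mathrm{Dev}_j(m)=\int g\log(g_j/m_j)$ be the lack of fit of the $j$th regression on these subjects.

**Corollary 1.** *Under single variable missingness, $\mathrm{Err}(m)\le120\,\sigma^{-2}\sum_j\mathrm{Dev}_j(m)$.*

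This holds for the current regressions at any iteration of the population algorithm, whether or not they are compatible and whether or not the iteration converges.

**Example 3 (Two Logistic Regression Models):** Let $Y_1,Y_2$ be independent random signs, with $\pi_0=\sigma$ and $\pi_1=\pi_2=(1-\sigma)/2$. If $m_1=m_2=(1+\theta y_1y_2)/2$, then $q=\{1+(1-\sigma)\theta y_1y_2\}/4$. Hence $\mathrm{Err}(m)/\Delta(m)\to\sigma^{-2}$ as $\theta\to0$, and the power of $\sigma$ in Theorem 1 is exact.

## 4 Model Choice for Multivariate Missing Data

Estimating $\Delta(m)$ is a nonparametric problem in $p$ dimensions. Our main result shows that model choice does not require solving it.

**Theorem 2.** *Let $\mathcal M$ be any countable set of imputation models, with weights satisfying $\sum_{m\in\mathcal M}e^{-\Lambda(m)}\le1$. There is a rule $\widehat m\in\mathcal M$, depending only on the observed data, $\mathcal M$, $\Lambda$, $\sigma$ and the $w_r$, with the following property. For every population, every $m\in\mathcal M$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
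$$
\mathrm{Err}(\widehat m)\le\frac{C}{\sigma^2}\left\{L(m)+\frac{\Lambda(m)+1+\log(1/\delta)}{n}\right\}.
$$

The proof is in Part 2 of Appendix 1. The candidates may have been fitted by any method on a separate part of the sample. For $K\ge2$ candidates, taking $\Lambda=\log K$ and integrating over $\delta$ gives
$$
E\,\mathrm{Err}(\widehat m)\le C\sigma^{-2}\{\min_mL(m)+n^{-1}\log K\}. \tag{2}
$$

The idea is as follows. A candidate $m$ does not specify a distribution for the data. It specifies a large class of populations for which it is nearly right, and a mixture of these need not be missing at random. But the statement that $\nu\circ m$ has conditionals $m_r$ is *linear* in $\nu$, so approximate self-consistency survives mixing. A stability lemma then separates the convex hulls belonging to two candidates. The passage from separated convex sets to tests follows Le Cam (1973), in a form close to Goldenshluger, Juditsky and Nemirovski (2015). The way the tests are combined follows Birgé (2006) and Baraud, Birgé and Sart (2017).

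Since a fraction $\sigma$ of the subjects is complete, one might expect a factor $\sigma^{-1}$ in (2). In fact $\sigma^{-2}$ is necessary in each term separately.

**Theorem 3.** *Let $0<\sigma\le1/128$, $\epsilon\ge0$, $K\ge2$ and $n\ge1$. There are a finite sample space, a set of patterns with $w_r=1$, and at most $K$ imputation models with the following property. Every procedure $\widehat m$, even one that is randomized or returns a model outside the list, has*
$$
E\,\mathrm{Err}(\widehat m)\ge c\min\{1,\ \sigma^{-2}(\epsilon+n^{-1}\log K)\}
$$
*in some population with $\min_mL(m)\le\epsilon$. The term in $\epsilon$ is attained with $p=3$ and single variable missingness.*

The proof is in Part 3 of Appendix 1. Since $\mathrm{Err}\le2$, Theorems 2 and 3 determine the worst-case risk up to an absolute constant.

### 4.1 Single variable missingness

Suppose that the imputer proposes a family $\mathcal M_j$ of regressions for each $Y_j$. Let $N_j$ be the number of regressions needed to approximate every member of $\mathcal M_j$ within Hellinger distance $n^{-1/2}$, uniformly in the predictors. Applying Theorem 2 to the product of these finite sets, with $w_j=1$, gives the following.

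**Corollary 2.** *Under single variable missingness there is a fitted sequence of regressions such that, in every population,*
$$
E\,\mathrm{Err}(\widehat m)\le\frac C{\sigma^2}\sum_{j=1}^p\left\{\inf_{m_j\in\mathcal M_j}\mathrm{KL}_j(m)+\frac{1+\log N_j}{n}\right\}.
$$

For logistic, Poisson or normal regressions with bounded predictors and $d_j$ parameters in a compact set, $\log N_j=O(d_j\log n)$. The sum is then the familiar bound for fitting the $p$ regressions before deletion. Missing values and incompatibility together multiply it by at most $C\sigma^{-2}$.

### 4.2 Arbitrary patterns

When several variables are missing, a sequence of regressions defines $m_r$ by $T$ cycles through the variables in $r$. Theorem 2 applies to these models as it stands. To relate their misfit to the individual regressions, suppose that the initial conditional density is at most $Bf_r$. Let $f_r^{(T)}$ be the result of $T$ cycles with the true conditionals. True updates preserve the bound $Bf_r$, so fact (c) of Appendix 1 gives
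$$
L_r(m)^{1/2}\le\{E\,H^2(f_r,f_r^{(T)})\}^{1/2}+TB^{1/2}\sum_{j\in r}L_j(m)^{1/2}.
$$
The first term concerns only the true Gibbs sampler within a record. Some such term is unavoidable: if $Y_1=Y_2$ always, exact regressions never move a record in which both are missing.

## 5 A Simulation Criterion for Model Choice

The statistics behind Theorem 2 come from a minimax argument. We now give explicit ones, which require only draws from the candidates and evaluation of their conditional densities.

Let $W=\sum_rw_r$, and enlarge the $w_r$ if necessary so that $W\ge1$. Put
$$
\omega_r=w_r/W,\qquad M=2/\sigma^2,\qquad \kappa=(1+WM^3/\sigma)^{-1},\qquad \Gamma=(2W/\sigma)^{C_0},
$$
where $C_0$ is a sufficiently large absolute constant. Call a number *moderate* if it lies in $[1/M,M]$. For an ordered pair of candidates $(a,b)$, let $\lambda_r=b_r/a_r$, with $0/0=1$. Apply the following steps independently to each record.

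**Step 1:** Complete the record by a draw from $b$, and call the result $Z_0$. Draw $k\ge0$ with probability $\kappa(1-\kappa)^k$. For $t=1,\ldots,k$, draw $r_t$ from $\omega$ and obtain $Z_t$ from $Z_{t-1}$ by redrawing the variables in $r_t$ from $a_{r_t}$.

**Step 2:** Call the path *regular* if all $\lambda_{r_t}(Z_{t-1})$ and $\lambda_{r_t}(Z_t)$ are moderate. For a regular path and $0\le s\le t\le k$, put
$$
V_{s,t}=\prod_{i=s+1}^t\frac{\lambda_{r_i}(Z_i)}{\lambda_{r_i}(Z_{i-1})},\qquad V=V_{0,k}.
$$
A regular path on which every $V_{s,t}$ with $(s,t)\ne(0,k)$ is moderate is called *good* if $V$ is moderate, *rising* if $V>M$, and *falling* if $V<1/M$. Set $S_1=V1_{\rm good}-1$, where $V1_{\rm good}=0$ on paths that are not good.

**Step 3:** For an incomplete record set $S_2=S_3=0$. For a complete record $Y$, draw $r$ from $\omega$, and obtain $Z^a$ and $Z^b$ from $Y$ by redrawing the variables in $r$ from $a_r$ and $b_r$. Set
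$$
\begin{aligned}
S_2&=(2/\sigma)1_{\rm rising}-1_{\rm falling},\\
S_3&=(2/\sigma)1\{\lambda_r(Y)<1/M\}-1\{\lambda_r(Z^a)<1/M\}+1\{\lambda_r(Z^b)>M\}-\sigma^{-1}1\{\lambda_r(Y)>M\}.
\end{aligned}
$$

Let $S^{ab}=S_1+\Gamma(S_2+S_3)$. Let $T_{ab}$ be the sum of $S^{ab}-S^{ba}$ over the records, with $T_{bb}=0$. Choose $\widehat m$ to be a candidate $b$ minimizing $\max_aT_{ab}$.

**Theorem 4.** *For any $K\ge2$ imputation models, any population and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm{Err}(\widehat m)\le L(\widehat m)\le(2W/\sigma)^C\left\{\min_mL(m)+\frac{\log(K/\delta)}n\right\}.
$$
*The expected number of draws and density evaluations is at most $CK^2nW\sigma^{-7}$.*

The proof is in Part 4 of Appendix 1. If $b$ is correct, $V$ is the likelihood ratio of the reversed path to the forward path, as in Crooks (1998) and Neal (2001). Hence $ES_1\le0$ for every mechanism. The main work is to show that the statistic has positive mean when $a$ fits much better than $b$. The terms $S_2$ and $S_3$ compensate for truncation. The path length does not depend on any mixing time, and the simulated chain need not have a stationary distribution.

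## 6 Discussion

The results confirm the principle of Zhu and Raghunathan (2015) that fit, rather than compatibility, governs the quality of imputations. They also qualify it. Imputed values make a model appear to fit better than it does, by a factor as large as $\sigma^{-2}$, and the same factor is the exact worst-case price of choosing a model from incomplete data.

There are several limitations. Theorems 2 and 4 concern new rules of choice, and do not assert that the usual iteration finds a well fitting sequence. The bounds concern the completed-data distribution, and not the coverage of intervals formed by Rubin's rules. Complete cases must have positive probability, which is restrictive when $p$ is large. Finally, the constants in Theorem 4 are not tuned for practice, and its cost grows with the length of the list. We do not know whether the optimal factor $\sigma^{-2}$ can be attained in polynomial time.

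## Appendix 1

We use three elementary facts.

(a) $H$ is a metric and $H^2$ is jointly convex. Marginalization does not increase $H$, and attaching the same conditional density to both arguments leaves it unchanged.

(b) If $|g|\le B$, then
$$
\Big|\int g(P-Q)\Big|\le2H(P,Q)\Big(\int g^2Q\Big)^{1/2}+BH^2(P,Q),\qquad \int g^2P\le2\int g^2Q+2B^2H^2(P,Q).
$$
Both follow from $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$.

(c) Suppose that two sequential sampling schemes have the same initial law and use kernels $K_t$ and $K'_t$. The Hellinger distance between their path laws is at most $\sum_t\{E\,H^2(K_t,K_t')\}^{1/2}$, with expectations under the first scheme. To see this, replace the kernels one at a time, starting from the last, and use (a).

### Part 1: Proof of Theorem 1 and Corollary 1

**Proof:** Let $q=\nu\circ m$, $\tilde q=\nu\circ q$ and $\Delta=\Delta(m)$. Then $H^2(\tilde q,q)\le\Delta$ and $H^2(f,q)\le\mathrm{Err}(m)$.

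Fix $y_{[-r]}$, and regard $u=\sqrt f$ and $v=\sqrt q$ as square integrable functions of $y_r$. Since $v=\|v\|\sqrt{q_r}$,
$$
f_{[-r]}^{1/2}H(f_r,q_r)=\big\|u-\|u\|\sqrt{q_r}\big\|\le\|u-v\|+\big|\|v\|-\|u\|\big|\le2\|u-v\|.
$$
Square, multiply by $\pi_r$, integrate, and use $\sum_r\pi_r=1$. This gives
$$
H(\nu\otimes f,\nu\otimes q)\le2H(f,q). \tag{3}
$$
The triangle inequality now gives $\Delta^{1/2}\le3\,\mathrm{Err}(m)^{1/2}$.

For the other bound let $D=\{f\ge4q/\sigma\}$. On $D$ we have $\tilde q\ge\nu_0\ge\sigma f\ge4q$, so $(\sqrt{\tilde q}-\sqrt q)^2\ge\sigma f/4$. Hence $f(D)\le4\Delta/\sigma$.

Put $\phi=f/q$ off $D$ and $\phi=0$ on $D$. Let $\bar\phi_r=\int\phi q_r\,dy_r$, with $\bar\phi_0=\phi$, and let $\chi=\int(\phi-1)^2q$. Since $f\ge\phi q$, we have $f_{[-r]}\ge q_{[-r]}\bar\phi_r$. Therefore
$$
\int\phi\tilde q\ge\sum_r\int\pi_rq_{[-r]}\bar\phi_r^2\ge2\int\phi q-1+\sigma\chi .
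$$
The last step writes $\bar\phi_r^2=2\bar\phi_r-1+(\bar\phi_r-1)^2$ and keeps the square only for $r=0$. On the other hand, (b) applied to $\phi-1$ gives
$$
\int\phi\tilde q\le\int\phi q+2(\Delta\chi)^{1/2}+4\Delta/\sigma.
$$
As $1-\int\phi q=f(D)$, we obtain $\sigma\chi\le2(\Delta\chi)^{1/2}+8\Delta/\sigma\le\sigma\chi/2+10\Delta/\sigma$. Thus $H^2(f,q)\le\chi+f(D)\le24\Delta/\sigma^2$. By (3), $\mathrm{Err}(m)^{1/2}\le(1+2\sqrt{24}/\sigma)\Delta^{1/2}$, which proves the theorem.

For the corollary, $q_j=(1-\alpha)g_j+\alpha m_j$ with $\alpha=\nu_j/q_{[-j]}\le1$. By convexity,
$$
\nu_jH^2(q_j,m_j)\le\nu_j(1-\alpha)H^2(g_j,m_j)=\alpha g_{[-j]}H^2(g_j,m_j).
$$
Bound $H^2$ by the Kullback-Leibler divergence, integrate and sum over $j$. ∎

### Part 2: Proof of Theorem 2

The first lemma does not assume that $\nu$ comes from a population.

**Lemma 1.** *Let $\nu$ be any density of records, and let $q,q'$ be joint densities with $\nu_0\ge\tau(q+q')$, where $0<\tau\le1/2$. Put $\varepsilon=H^2(\nu\circ q,q)+H^2(\nu\circ q',q')$. Then $H^2(\nu\otimes q,\nu\otimes q')\le900\,\varepsilon/\tau^2$.*

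**Proof:** Write $\tilde q=\nu\circ q$ and $\tilde q'=\nu\circ q'$, and let $Q_r,Q_r'$ denote integration over $y_r$ against $q_r,q_r'$. Put
$$
D=\{q'\ge4q/\tau\},\qquad D'=\{q\ge4q'/\tau\},\qquad G=(D\cup D')^c,
$$
$$
\chi=\int_G(q-q')^2(1/q+1/q'),\qquad \beta=q'(D)+q(D').
$$
On $D$ we have $\tilde q\ge\tau q'\ge4q$, so $(\sqrt{\tilde q}-\sqrt q)^2\ge\tau q'/4$. Together with the symmetric bound on $D'$, this gives $\beta\le4\varepsilon/\tau$.

Let $\phi=q'/q$ off $D$ and $\phi=1$ on $D$. Let $\phi'=q/q'$ off $D'$ and $\phi'=1$ on $D'$. We claim that
$$
Q_r\phi+Q_r'\phi'-2\ge-2\{Q_r'(D)+Q_r(D')\}. \tag{4}
$$
If $q_{[-r]}=0$, then $Q_r'(D)=1$ and (4) is trivial. The case $q'_{[-r]}=0$ is symmetric. Otherwise let $x=q'_{[-r]}/q_{[-r]}$. Then $Q_r\phi\ge x\{1-Q_r'(D)\}$ and $Q_r'\phi'\ge x^{-1}\{1-Q_r(D')\}$, and (4) follows from the arithmetic-geometric mean inequality.

For $r=0$, the left side of (4) equals $(q-q')^2/(qq')$ on $G$. Integrating against $\nu$, and using $\nu_0\ge\tau(q+q')$ and then (b), gives
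$$
I:=\int(\phi-1)\tilde q+\int(\phi'-1)\tilde q'\ge\tau\chi-2\{\tilde q'(D)+\tilde q(D')\}\ge\tau\chi-4\beta-4\varepsilon .
$$
Also $\phi q\le q'$, $\phi'q'\le q$, and $\int(\phi-1)^2q+\int(\phi'-1)^2q'\le\chi+\beta$. Hence (b) gives
$$
I\le2\{\varepsilon(\chi+\beta)\}^{1/2}+4\varepsilon/\tau\le\tau(\chi+\beta)/2+6\varepsilon/\tau .
$$
It follows that $\chi\le50\varepsilon/\tau^2$, and so $H^2(q,q')\le\chi+\beta\le52\varepsilon/\tau^2$.

It remains to compare the conditionals. Let $t=(q'-q)/(q'+q)$, with $t=1$ where $q=q'=0$. We claim that
$$
H^2(q_r,q_r')\le4(Q_r+Q_r')t^2. \tag{5}
$$
If either marginal vanishes, then $t^2=1$ for almost every $y_r$ and (5) is trivial. Otherwise, for points $y,z$ with the given observed part, put $u=q_r(y)q_r'(z)$ and $v=q_r'(y)q_r(z)$. Where $u+v>0$,
$$
\frac{|u-v|}{u+v}=\frac{|t(z)-t(y)|}{1-t(y)t(z)}\le|t(y)|+|t(z)|.
$$
Thus $(\sqrt u-\sqrt v)^2\le2(u+v)\{t(y)^2+t(z)^2\}$. Integrate over both points. With $\rho=\int(q_rq_r')^{1/2}$, the left side gives $2-2\rho^2\ge H^2(q_r,q_r')$, proving (5). Finally, by (5) and (b),
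$$
H^2(\nu\otimes q,\nu\otimes q')\le4\int(\tilde q+\tilde q')t^2\le8\int(q+q')t^2+8\varepsilon\le16H^2(q,q')+8\varepsilon. \qquad ∎
$$

For two imputation models put $d(a,b)=H^2(\nu\otimes a,\nu\otimes b)=\sum_r\int\nu_rH^2(a_r,b_r)$. This is linear in $\nu$.

**Lemma 2.** *For any $a,b$ there are functions $s_{ab}=-s_{ba}$ of one record such that, in every population,*
$$
Ee^{s_{ab}}\le\exp\{L(b)/4-c\sigma^2d(a,b)\},\qquad Ee^{s_{ba}}\le\exp\{L(a)/4-c\sigma^2d(a,b)\}.
$$

**Proof:** Take a finite mixture of populations. Let $\nu$, $q$, $\bar L$ and $\bar d$ be the mixture averages of the record density, of $f$, of $L(a)$ and of $d(a,b)$. Then $\nu_0\ge\sigma q$ and $\nu_r\le w_rq_{[-r]}$. Joint convexity gives
$$
H^2(\nu\circ a,q)\le\bar L,\qquad H^2(\nu\otimes a,\nu\otimes q)\le\sum_{r\in\mathcal R}w_rH^2(q_{[-r]}a_r,q)\le\bar L .
$$
Take a second mixture and define $\nu',q',\bar L',\bar d'$ in the same way, with $L(b)$ in place of $L(a)$. Put $\eta=\bar L+\bar L'+H^2(\nu,\nu')$ and $\bar\nu=(\nu+\nu')/2$. By (a), each of
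$$
H(\bar\nu\circ q,q),\quad H(\bar\nu\circ q',q'),\quad H(\bar\nu\otimes a,\bar\nu\otimes q),\quad H(\bar\nu\otimes b,\bar\nu\otimes q')
$$
is at most $3\eta^{1/2}$. Lemma 1 applies to $\bar\nu$ with $\tau=\sigma/2$. Since $\bar d+\bar d'=2H^2(\bar\nu\otimes a,\bar\nu\otimes b)$, there is an absolute $c>0$ with
$$
c\sigma^2(\bar d+\bar d')\le\eta/4. \tag{6}
$$

For a function $\psi$ of one record with $|\psi|\le1$, and a population $\theta$, define
$$
\begin{aligned}
u(\psi,\theta)&=E_\theta(-\psi+\psi^2)+c\sigma^2d_\theta(a,b)-L_\theta(a)/4,\\
v(\psi,\theta)&=E_\theta(\psi+\psi^2)+c\sigma^2d_\theta(a,b)-L_\theta(b)/4 .
\end{aligned}
$$
Average $u$ over the first mixture and $v$ over the second, and add. For $\psi=(\nu-\nu')/\{2(\nu+\nu')\}$, the expectation terms total
$$
-\frac14\int\frac{(\nu-\nu')^2}{\nu+\nu'}\le-\frac14H^2(\nu,\nu').
$$
By (6), the sum of the two averages is therefore at most zero.

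We use the minimax theorem of Fan (1953): minimum and supremum may be interchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. The set $\{|\psi|\le1\}$ is weakly compact in $L^2$ of a probability measure equivalent to the dominating measure. Our function is convex and norm continuous on this set, hence weakly lower semicontinuous, and it is affine in the pair of mixtures. So a single $\psi$ satisfies $\sup_\theta u+\sup_\theta v\le0$.

Both suprema are finite. Set $s_{ab}=\psi-\sup_\theta v$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\pm\psi}\le\exp E(\pm\psi+\psi^2)$, and both assertions follow. ∎

**Proof of the theorem:** Let $T_{ab}$ be the sum of $s_{ab}$ over the records, with $T_{bb}=0$. Define
$$
\mathrm{crit}(b)=\Lambda(b)+\sup_a\{T_{ab}-\Lambda(a)\},
$$
and let $\widehat m$ be the first candidate whose criterion is within $1$ of the infimum. Fix $m$. By Lemma 2, Markov's inequality and a union bound, with probability at least $1-\delta$,
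$$
T_{am}\le nL(m)/4-cn\sigma^2d(a,m)+\Lambda(a)+\log(1/\delta)\quad\text{for all }a .
$$
Put $x=nL(m)/4+\Lambda(m)+\log(1/\delta)$. On this event $\mathrm{crit}(m)\le x$, whereas
$$
\mathrm{crit}(\widehat m)\ge\Lambda(\widehat m)-T_{\widehat mm}-\Lambda(m)\ge cn\sigma^2d(\widehat m,m)-x .
$$
Thus $cn\sigma^2d(\widehat m,m)\le2x+1$. The theorem follows from $\mathrm{Err}(\widehat m)\le2L(m)+2d(\widehat m,m)$. ∎

### Part 3: Proof of Theorem 3

We use many strata with independently drawn nuisance parameters, a device of Robins and Ritov (1997).

**Lemma 3.** *Suppose that populations $P^1,\ldots,P^J,P^B$ on a finite space and models $a,b$ satisfy the following conditions.*

1. *$L(a)\le\epsilon$ in each $P^s$, and $L(b)=0$ in $P^B$.*
2. *The record densities $\bar\nu=J^{-1}\sum_s\nu^s$ and $\nu^B$ are within total variation distance $\zeta$.*
3. *$J^{-1}\sum_s\mathrm{Err}^s(m)+\mathrm{Err}^B(m)\ge\gamma$ for every imputation model $m$.*

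*Let $k\ge1$ be an integer and let $0<\rho\le1$, with $n\rho\zeta/k\le1/4$. Then there is a problem with $2^k$ candidates in which every procedure has expected error at least $\rho\gamma/4$ in some population with $\min L\le\epsilon$.*

**Proof:** Add a fully observed variable $X$ taking each value $(u,i)$, $u\le k$, $i\le N$, with probability $\rho/(kN)$. With the remaining probability the record is a fixed complete one, on which all candidates are correct.

Label each group $u$ as A or B by independent fair coins. In a B group, every stratum $(u,i)$ follows $P^B$. In an A group, each stratum follows $P^s$, with its own independent uniform $s$. The candidates use $a$ or $b$ in each group. The one matching the labels has misfit at most $\epsilon$.

Fix $(u,i)$. Let $G$ be the event that this stratum is not sampled and no stratum is sampled twice. It depends only on the values of $X$, and $\Pr(G)\ge3/4$ for large $N$. Condition on values of $X$ in $G$ and on the label of group $u$. The $n_u$ records of that group are then independent with density $\bar\nu$ or $\nu^B$. They are independent of the other groups, and all the data are independent of the index $s$ of stratum $(u,i)$.

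The two labels therefore give data laws within total variation distance $n_u\zeta$. By condition 3, the prior expected error within stratum $(u,i)$ is at least
$$
\tfrac12\gamma\,E\{1_G(1-n_u\zeta)\}\ge\tfrac12\gamma(3/4-n\rho\zeta/k)\ge\gamma/4 .
$$
Sum over the strata with their probabilities. ∎

**Proof of the theorem:** For $0<\epsilon\le\sigma^2$, Example 4 in Appendix 2 satisfies the conditions with $\zeta=0$ and $\gamma\ge c\epsilon/\sigma^2$. Taking $k=\rho=1$, and replacing a larger $\epsilon$ by $\sigma^2$, gives the lower bound $c\min(1,\epsilon/\sigma^2)$. In this case $X$ can be attached as a tag to each of the three variables, with no missingness when the observed tags disagree. Thus $p=3$ suffices.

Example 5 satisfies the conditions with zero misfit, $\gamma=1/144$ and $\zeta\le1/(6h^2)$, where $h\ge1/(4\sigma)$. Taking $k=\lfloor\log_2K\rfloor$ and $\rho=\min(1,kh^2/n)$ gives the lower bound $c\min\{1,\log K/(n\sigma^2)\}$. Use whichever construction gives the larger bound. ∎

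### Part 4: Proof of Theorem 4

**Proof:** In this part $x\lesssim y$ means $x\le(2W/\sigma)^Cy$, and $O(y)$ denotes a term whose absolute value is $\lesssim y$. Put $\ell_a=L(a)/W$, $\ell_b=L(b)/W$ and $\ell=\ell_a+\ell_b$. We shall prove that, for some $1\le A\lesssim1$,
$$
E(S^{ab})^2\lesssim\ell,\qquad ES^{ab}\lesssim(\ell_b\ell)^{1/2},\qquad ES^{ab}\ge\ell_b/A-A(\ell_a\ell)^{1/2}. \tag{7}
$$

*Step 1: second moments.* Let $\bar\lambda_r$ be $\lambda_r$ clipped to $[1/M,M]$, and let $\bar\lambda_0=1$. We have $\int a_r(\bar\lambda_r-1)^2dy_r\le4MH^2(a_r,b_r)$. By (b), under each of $f$, $f_{[-r]}a_r$ and $f_{[-r]}b_r$,
$$
E(\bar\lambda_r-1)^2\lesssim L_r(a)+L_r(b). \tag{8}
$$
Since $M\ge2$, the same bound holds for the probability that $\lambda_r$ is not moderate.

Let $P$ be the law of a path that starts from $f$ and uses $a$. Let $P^*$ be the law of a path that starts from $f$ and uses the true conditionals. Under $P^*$ every $Z_t$ has density $f$, and the law is invariant under reversal of the path. By (c), $H^2(P,P^*)\le E(k^2)\ell_a\lesssim\ell_a$. The path in the algorithm starts from $\nu\circ b$, so its law is within squared distance $L(b)$ of $P$.

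Put
$$
\Xi=\sum_{t=1}^k\{|\bar\lambda_{r_t}(Z_{t-1})-1|+|\bar\lambda_{r_t}(Z_t)-1|\},\qquad x=\sum_{t=1}^k\{L_{r_t}(a)^{1/2}+L_{r_t}(b)^{1/2}\}.
$$
Given $k$ and the patterns, (8) gives $E^*\Xi^2\lesssim x^2$. Moreover $Ex^2\lesssim\ell$. Call a function $F$ of the path *small* if $|F|\lesssim\min(1,\Xi)$. On irregular paths $\Xi\ge1/2$, and on regular paths $|\log V_{s,t}|\le M\Xi$. So $V1_{\rm good}-1$, $1_{\rm rising}$ and $1_{\rm falling}$ are small. Now (b) and (8) give $ES_i^2\lesssim\ell$ for $i=1,2,3$, which proves the first part of (7).

*Step 2: reversal.* Let $P^{\rm rev}$ be the law of the reversal of a path drawn from $P$. For $\Phi=1_{\rm good}$ or $\Phi=1_{\rm rising}$, we claim that
$$
E_P(V\Phi)=E_{P^{\rm rev}}\Phi+O\{(\ell_b\ell)^{1/2}\}. \tag{9}
$$
Condition on $k$ and the patterns. Let $\mu_t$ be the mean of $V_{t,k}\Phi$ when $Z_t\sim f$ and the path is generated outward from $Z_t$, in both directions, using $a$. Then $\mu_0=E_P(V\Phi)$ and $\mu_k=E_{P^{\rm rev}}\Phi$.

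For $1\le t\le k$, let $\Pi_t$ draw $Z_{t-1}$ from $f$ and then $Z_t$ using $b_{r_t}$. Let $\Pi'_t$ draw $Z_t$ from $f$ and then $Z_{t-1}$ using $b_{r_t}$. Both generate the rest of the path outward using $a$. Put $F_t=\Phi V_{t,k}/\lambda_{r_t}(Z_{t-1})$, with $F_t=0$ when $\Phi=0$. Since $b_r=\lambda_ra_r$ wherever $\lambda_r$ is moderate,
$$
\mu_{t-1}=E_{\Pi_t}F_t,\qquad \mu_t=E_{\Pi_t'}F_t.
$$
Under either law, the pair $(Z_{t-1},Z_t)$ is at Hellinger distance $L_{r_t}(b)^{1/2}$ from its law under $P^*$. Thus $H(\Pi_t,\Pi_t')\le2L_{r_t}(b)^{1/2}$. By (c), both laws are within distance $x$ of $P^*$.

Also $0\le F_t\le M^2$. The function $F_t-1$ is small when $\Phi=1_{\rm good}$, and $F_t$ is small when $\Phi=1_{\rm rising}$. Hence (b) gives $|\mu_t-\mu_{t-1}|\lesssim xL_{r_t}(b)^{1/2}$. Sum over $t$, average over $k$ and the patterns, and apply the Cauchy-Schwarz inequality to obtain (9).

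*Step 3: upper bound on the mean.* By Step 1, (b) and (9),
$$
ES_1=P^{\rm rev}({\rm good})-1+O\{(\ell_b\ell)^{1/2}\}\lesssim(\ell_b\ell)^{1/2}.
$$
Since $\sigma f\le\nu_0\le f$,
$$
2P({\rm rising})-P({\rm falling})\le ES_2\le(2/\sigma)P({\rm rising})-\sigma P({\rm falling}). \tag{10}
$$
Reversal exchanges rising and falling paths, so (9) gives $MP({\rm rising})\le P({\rm falling})+O\{(\ell_b\ell)^{1/2}\}$. As $M=2/\sigma^2$, we get $ES_2\lesssim(\ell_b\ell)^{1/2}$.

Next put
$$
\alpha=\sum_r\omega_r\int_{\{\lambda_r<1/M\}}f_{[-r]}a_r,\qquad \beta=\sum_r\omega_r\int_{\{\lambda_r>M\}}f_{[-r]}b_r,
$$
and let $\alpha_f,\beta_f$ be the same sums with integrand $f$. Then
$$
2\alpha_f-\alpha+\sigma\beta-\beta_f/\sigma\le ES_3\le2\alpha_f/\sigma-\sigma\alpha+\beta-\beta_f. \tag{11}
$$
Compare $f$ with $f_{[-r]}b_r$, using (b) and (8). Up to errors $O\{(\ell_b\ell)^{1/2}\}$, this gives $\alpha_f\le\alpha/M$ and $\beta_f=\beta$. Thus $ES_3\lesssim(\ell_b\ell)^{1/2}$, and the second part of (7) follows.

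*Step 4: the cost of truncation.* Put
$$
e=\alpha+\beta+P^*({\rm rising})+(\ell_a\ell)^{1/2},
$$
so that $\ell_a\le e$. Comparing $f$ with $f_{[-r]}a_r$ gives $\alpha_f=\alpha$ and $\beta_f\le\beta/M$, up to errors $O\{(\ell_a\ell)^{1/2}\}$. With the same error we may replace $P$ by $P^*$ in (10), and $P^*({\rm rising})=P^*({\rm falling})$. The lower bounds in (10) and (11) give
$$
E(S_2+S_3)\ge\sigma e/2-O\{(\ell_a\ell)^{1/2}\}. \tag{12}
$$

Under $P^*$, a path is irregular with probability at most $2E(k)(\alpha_f+\beta_f)\lesssim e$. A regular path that is not good contains a rising or falling segment, namely a shortest segment whose product is not moderate. Let $p_j$ be the probability that a stationary path of $j$ steps is rising or falling. The expected number of such segments is
$$
\sum_{j\ge1}p_j\sum_{s\ge0}(1-\kappa)^{s+j}=2\kappa^{-2}P^*({\rm rising}).
$$
Therefore $P^*(\text{not good})\lesssim e$.

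By the definition of clipping, $\sum_r\omega_r\int f_{[-r]}|b_r-a_r\bar\lambda_r|\le\alpha+\beta$. Write $E_r=E(\cdot\mid Y_{[-r]})$. Apply (b) to $f$ and $f_{[-r]}a_r$, with $\bar\lambda_r-1$ multiplied by an arbitrary sign depending on $y_{[-r]}$. Together these give
$$
\sum_r\omega_rE|E_r\bar\lambda_r-1|\lesssim e. \tag{13}
$$

*Step 5: lower bound on the mean.* Let $\bar V=V$ on good paths and $\bar V=1$ otherwise. Define
$$
U(y)=E^*(\bar V\mid Z_0=y),\qquad u_r=E_r(\bar\lambda_rU),\qquad \rho_r=\bar\lambda_rU/u_r.
$$
Then $U\in[M^{-1},M]$, $u_r\in[M^{-2},M^2]$, $u_0=U$, $\rho_0=1$ and $E_r\rho_r=1$.

We change the expectation $ES_1+1$ three times, each at a cost $O(e)$.

- Replace the initial draw from $b_R$ by a draw from $a_R$ with weight $\bar\lambda_R(Z_0)$. This uses the clipping bound and $\pi_r\le W\omega_r$.
- Replace all draws from $a$ by draws from the true conditionals. The squared distance between the laws is $O(\ell_a)$, and $\bar\lambda_R(Z_0)V1_{\rm good}-1$ has second moment $O(\ell)$, so (b) applies.
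- Replace $V1_{\rm good}$ by $\bar V$.

Since $\pi_r$ depends only on $y_{[-r]}$, the result is
$$
ES_1=E\sum_r\pi_r(u_r-1)+O(e), \tag{14}
$$
where sums weighted by $\pi_r$ include $r=0$.

On a good path with $k\ge1$, $\bar V$ equals $\bar\lambda_{r_1}(Z_1)/\bar\lambda_{r_1}(Z_0)$ times the value of $\bar V$ for the path with its first step removed. On every path both quantities lie in $[0,M^3]$. Because $k$ is geometric,
$$
E\Big|U-\kappa-(1-\kappa)\sum_r\omega_ru_r/\bar\lambda_r\Big|\lesssim e .
$$
Put $G_1=E\{(U-1)^2/U\}$ and $G_2=\sum_r\omega_rE\{(\rho_r-1)^2/\rho_r\}$. Since $E\rho_r=1$, we have $\sum_r\omega_rE(1/\rho_r)=1+G_2$. Dividing the preceding relation by $U$ and taking expectations gives
$$
1-E(1/U)=(WM^3/\sigma)G_2+O(e). \tag{15}
$$

Next, $E_r(\rho_r/U)=E_r\bar\lambda_r/u_r$. By (13), $\sum_r\pi_r=1$ and $E\{\pi_r(\rho_r-1)\}=0$,
$$
E\sum_r\pi_r/u_r=E(1/U)+E\sum_r\pi_r(1/U-1)(\rho_r-1)+O(e). \tag{16}
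$$
As $\rho_r/U=\bar\lambda_r/u_r\le M^3$,
$$
|(1/U-1)(\rho_r-1)|\le\frac\sigma2\frac{(U-1)^2}U+\frac{M^3}{2\sigma}\frac{(\rho_r-1)^2}{\rho_r}.
$$
So the middle term on the right of (16) is at most $\sigma G_1/2+WM^3G_2/(2\sigma)$. In (14), write $u_r-1=1-1/u_r+(u_r-1)^2/u_r$ and keep the last term only for $r=0$. Then (15) and (16) yield
$$
ES_1\ge\sigma G_1/2+G_2-O(e). \tag{17}
$$

We now bound $\ell_b$ by $G_1+G_2$. We have $\bar\lambda_r-u_r=u_r(\rho_r-U)/U$, and $u_r$ depends only on $y_{[-r]}$. Hence
$$
\sum_r\omega_rE(\bar\lambda_r-E_r\bar\lambda_r)^2\le\sum_r\omega_rE(\bar\lambda_r-u_r)^2\lesssim G_1+G_2.
$$
By (13) and (b), $\sum_r\omega_r\int f_{[-r]}a_r(\bar\lambda_r-1)^2\lesssim G_1+G_2+e$. This sum plus $\alpha+\beta$ bounds $\sum_r\omega_rE\,H^2(a_r,b_r)$. Therefore $\ell_b\lesssim G_1+G_2+e$.

It follows from (17) that $ES_1\ge\ell_b/A_1-A_1e$, for some $1\le A_1\lesssim1$ that does not involve $\Gamma$. Choose $C_0$ so that $\Gamma\ge2A_1/\sigma$, and add $\Gamma$ times (12). This proves the third part of (7).

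*Step 6: selection.* Let $t_{ab}=S^{ab}-S^{ba}$. Apply (7) to both orders of the pair and use the arithmetic-geometric mean inequality. There is $1\le A_2\lesssim1$ with
$$
|t_{ab}|\le A_2,\qquad Et_{ab}^2\le A_2\ell,\qquad Et_{ab}\le A_2\ell_b-\ell_a/A_2 .
$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$
E\exp\{t_{ab}/(2A_2^2)\}\le\exp\{\ell_b-\ell_a/(4A_2^3)\}.
$$
Let $m$ minimize $L$, and put $z=n\ell_m+\log(K/\delta)$. With probability at least $1-\delta$, we have $T_{am}/(2A_2^2)\le z-n\ell_a/(4A_2^3)$ for every $a$. By the choice of $\widehat m$, $-T_{\widehat mm}=T_{m\widehat m}\le\max_aT_{am}$. Hence $n\ell_{\widehat m}\le8A_2^3z$, which is the stated bound. The cost follows from $Ek=WM^3/\sigma=8W\sigma^{-7}$. ∎

## Appendix 2

### Examples

Both examples verify the conditions of Lemma 3, with $\sigma\le1/128$ and $w_r=1$. We use the fact that $H$ is at least the total variation distance.

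**Example 4 (A Cycle of Three Variables):** Let $0<\epsilon\le\sigma^2$. Let $J$ be the smallest multiple of $6$ for which $\eta=2\pi/J\le\sqrt\epsilon$. Then $\sqrt\epsilon/2\le\eta\le\sigma$. The three variables take values in the integers modulo $J/3$, and the support consists of the $J$ cells
$$
z_{3i}=(i,i,i),\qquad z_{3i+1}=(i+1,i,i),\qquad z_{3i+2}=(i+1,i+1,i).
$$
Consecutive cells differ in one coordinate. Let $e_k$ be the coordinate line through $z_k$ and $z_{k+1}$. It contains no other support cell, and two such lines meet only if they are consecutive. The third coordinate line through $z_k$ contains no other support cell, and both candidates impute $z_k$ on it.

On $e_k$, the varying coordinate is deleted with probability $\pi(e_k)$. Nothing else is deleted. This mechanism satisfies (1) provided that $\pi(e_{k-1})+\pi(e_k)\le1-\sigma$ for all $k$.

For $s=1,\ldots,J$, define $P^s$ by
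$$
f^s(z_k)=\frac{1+\frac12\cos\eta(k-s)}J,\qquad \pi^s(e_k)=\frac12-\sigma+\frac{(-1)^k}4\sin\eta(k+\tfrac12-s).
$$
Then
$$
\pi_0^s(z_k)=2\sigma-\tfrac12(-1)^k\sin(\eta/2)\cos\eta(k-s)\ge\sigma,
$$
$$
f^s(z_k)+f^s(z_{k+1})=\{2+\cos(\eta/2)\cos\eta(k+\tfrac12-s)\}/J .
$$
Put $\theta=\sin(\eta/2)/(16\sigma)$. Averaging the record probabilities over $s$ gives
$$
\bar\nu(z_k)=2\sigma\{1-(-1)^k\theta\}/J,\qquad \bar\nu(e_k)=(1-2\sigma)/J .
$$
These are exactly the record probabilities of the population $P^B$ with $f^B(z_k)=\{1-(-1)^k\theta\}/J$ and $\pi^B(e_k)=1/2-\sigma$. Thus $\zeta=0$.

Let $b$ consist of the conditionals of $f^B$, and let $a$ give probability $1/2$ to each support cell on $e_k$. Under $P^s$, the conditional probabilities on $e_k$ are $(1\pm u)/2$ with $|u|\le\eta/2$. They are within Hellinger distance $\eta/2$ of $a$, so $L(a)\le\eta^2/2\le\epsilon$.

The distance between $a$ and $b$ on $e_k$ is at least $\theta/2$, and $\theta\ge\eta/(64\sigma)\ge2\eta$. So the conditionals of $P^s$ and $P^B$ are at least $\theta/4$ apart on every $e_k$. Each $e_k$ has record probability at least $1/(8J)$ in both populations. For every $m$ and $s$, the triangle inequality gives
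$$
\mathrm{Err}^s(m)+\mathrm{Err}^B(m)\ge\theta^2/256\ge c\epsilon/\sigma^2 .
$$

**Example 5 (Two Complete Bipartite Graphs):** Let $h$ be the largest integer with $2h+1\le1/\sigma$. Take two copies of the complete bipartite graph with $h$ vertices on each side, glued at one vertex $d$. Call the other vertices on the side of $d$ *left* vertices, and those on the opposite side *right* vertices.

A subject is a vertex, coded by one binary variable $Y_e$ for each edge $e$, indicating whether the vertex lies on $e$. The pattern belonging to $e$ deletes the variables of the other edges that meet $e$. It has probability $\pi(e)$ when $y_e=1$ and $y_{e'}=0$ for all $e'$ disjoint from $e$, and probability zero otherwise. This depends only on observed values.

At any binary vector $y$, the edges whose patterns have positive probability meet pairwise. In a bipartite graph they therefore share a vertex. So (1) holds if $\sum_{e\ni v}\pi(e)\le1-\sigma$ at every vertex $v$. The variables observed in pattern $e$ do not distinguish the two ends of $e$. They identify every other vertex, because it has at least two edges disjoint from $e$. Both candidates impute such a vertex correctly.

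For $s=1,2$, let $P^s$ give weight $3h+2$ to each left and right vertex of copy $s$, and zero to all other vertices. Let $\pi^s(e)=3/(3h+2)$ on the edges of copy $s$, and zero elsewhere.

Let $P^B$ give weight $2h+1$ to each right vertex, and weight $4h+2$ to each left vertex and to $d$. Let $\pi^B(e)=1/(2h+1)$ on edges at $d$, and $2/(2h+1)$ on the others. After normalizing the weights, all three populations satisfy (1).

Multiplying out gives the following unnormalized record probabilities.

| Record | $\bar\nu$ | $\nu^B$ |
|---|---|---|
| Complete, at a left or right vertex | 2 | 2 |
| Complete, at $d$ | 0 | 2 |
| Incomplete, on an edge at $d$ | 3 | 3 |
| Incomplete, on any other edge | 6 | 6 |

The total weight for $\nu^B$ is $12h^2+2h-2$. Hence $\zeta=2/(12h^2+2h-2)\le1/(6h^2)$.

Let $a$ impute the right vertex on edges at $d$, and either end with probability $1/2$ on other edges. Let $b$ impute the right vertex with probability $1/3$ on every edge. Then $L(a)=0$ in $P^1$ and $P^2$, and $L(b)=0$ in $P^B$. The edges not at $d$ carry at least half of both $\bar\nu$ and $\nu^B$, and $H(a,b)\ge1/6$ on each of them. Condition 3 of Lemma 3 therefore holds with $\gamma=1/144$.

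## References

[1] K. Abayomi, A. Gelman, and M. Levy. Diagnostics for multivariate imputations. *Journal of the Royal Statistical Society C*, 57:273–291, 2008.

[2] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517, 2017.

[3] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, 42:273–325, 2006.

[4] I. Bondarenko and T. E. Raghunathan. Graphical and numerical diagnostic tools to assess suitability of multiple imputations and imputation models. *Statistics in Medicine*, 35:3007–3020, 2016.

[5] B.-E. Chérief-Abdellatif and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449, 2026.

[6] G. E. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *Journal of Statistical Physics*, 90:1481–1487, 1998.

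[7] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

[8] R. D. Gill, M. J. van der Laan, and J. M. Robins. Coarsening at random: characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*, pages 255–294, 1997.

[9] A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9:1645–1712, 2015.

[10] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

[11] J. Liu, A. Gelman, J. Hill, Y.-S. Su, and J. Kropko. On the stationary distribution of iterative imputations. *Biometrika*, 101:155–173, 2014.

[12] J. Näf, K. Grzesiak, and E. Scornet. How to rank imputation methods? arXiv:2507.11297, 2025.

[13] J. Näf, M.-L. Spohn, L. Michel, and N. Meinshausen. Imputation scores. *Annals of Applied Statistics*, 17:2452–2472, 2023.

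[14] R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 11:125–139, 2001.

[15] T. E. Raghunathan, J. M. Lepkowski, J. Van Hoewyk, and P. Solenberger. A multivariate technique for multiply imputing missing values using a sequence of regression models. *Survey Methodology*, 27:85–95, 2001.

[16] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

[17] D. B. Rubin. Inference and missing data. *Biometrika*, 63:581–592, 1976.

[18] B. W. Turnbull. The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B*, 38:290–295, 1976.

[19] S. van Buuren and C. Oudshoorn. Flexible multivariate imputation by MICE. Technical report PG 99.054, TNO Prevention and Health, Leiden, 1999.

[20] Y. Yang, D. Suen, and Y.-C. Chen. Masking criteria for selecting an imputation model. arXiv:2511.10048, 2025.

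[21] J. Zhu and T. E. Raghunathan. Convergence properties of a sequential regression multiple imputation algorithm. *Journal of the American Statistical Association*, 110:1112–1124, 2015.

[22] Y. Zou, H. Hu, G. Kremling, and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

[23] Y. Zou and J. Näf. A missing guarantee for MICE: population-level convergence with nonparametric conditionals. arXiv:2612.49031, 2026.
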